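# The Limits of Algorithmic Herding among Patient Price-Only Traders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dou, Goldstein, Li, and Yang (2026) show that sufficiently many Q-learning traders lock in on rational-expectations demand. We determine how many are needed and show that the conclusion fails when trading costs are less convex than quadratic. We study their centered market with price-only AI, identical algorithm parameters, low exploration temperature, and any accurate action grid on which the fixed point has a unique best arm. With their quadratic costs, and outside two knife-edge markets, local stability has a sharp population threshold as the discount factor $\rho$ approaches one. The threshold is an explicit constant times $\log^2\frac1{1-\rho}$ or $\log\frac1{1-\rho}$, depending on the market. Between a market-dependent constant and this threshold, the fixed point is unique, yet policies almost surely never converge, from any initial values. With costs $|x|^q$ for any $1<q<2$, sufficiently patient traders fail to converge in every large population, provided AI trades in equilibrium. The cause is an exploration externality amplified by stale action values.

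**Keywords:** Algorithmic Herding, Q-Learning, Nonconvergence, Trading Costs.
**JEL Classification:** C62, C72, D83, G10.

## 1 Introduction

Dou, Goldstein, Li, and Yang (2026), henceforth DGLY, compare human and AI profits after AI traders have learned rational-expectations demand. Their Theorem 4 justifies this benchmark. It fixes a bound on discount factors, takes an accurate action grid, and shows that a sufficiently large population of Q-learners has a unique, locally stable fixed point. The theorem does not quantify the population, and it treats only quadratic trading costs. Discounting looks innocuous because it leaves fixed-point policies unchanged.

This paper shows how far that theorem can be pushed. We use DGLY's centered market in which AI learns only from prices, the market of their simulation and training results. All algorithms share the same parameters but may start from different values. The temperature is low and the grid is accurate. As in DGLY, the best arm at the fixed point is assumed unique. Populations exceed a constant $N_0$ that does not depend on the algorithm.

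Our first result is a lower bound on the population, with a matching upper bound for local stability. Let $L=\log\frac1{1-\rho}$. With quadratic costs and outside two knife-edge markets, the critical population as $\rho\to1$ is an explicit multiple of $L^2$ or of $L$. Below it, policies almost surely have no limit, whatever the initial values and Robbins–Monro step sizes. Above it, the fixed point is locally stable. Hence no population is large enough for all discount factors.

Our second result concerns costs proportional to $|x|^q$. For every $1<q<2$ and every market in which AI trades, sufficiently patient learners fail to converge in all large populations. The exponent 2 is therefore a boundary for DGLY's theorem. Evidence on price impact points to exponents near $3/2$ (Almgren et al., 2005; Tóth et al., 2011). At $q=3/2$, a discount factor of $0.99$ suffices for failure whenever AI supplies at least 35 percent of market depth.

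One mechanism drives both results. When profits fall, a Q-learner marks down the arms it plays often, while rarely played arms keep their old values. The learner then behaves as if its temperature had risen. If one trader's exploration lowers the profits of others, the fall reinforces itself. The continuation term passes each markdown through the table repeatedly, so patience amplifies the loop, by a factor of up to about $L^2/2$. With quadratic costs the externality is of order $1/N$, which is why DGLY's limit removes it. With $q<2$ it survives that limit.

These results are consistent with DGLY's theorem, which has quadratic costs and fixes patience before choosing the population. We do not bound the size of the persistent fluctuations, treat privately informed AI, or decide whether convergence above the threshold is global.

**Contributions and related literature.** The closest work is DGLY's local stability analysis (their Proposition 26 and Theorem 28). We borrow its reduction of the Jacobian to a low-dimensional response function. We add a channel that vanishes in their limit and obtain a population bound that does not depend on the grid.

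The idea that unequal updating of action values couples independent learners is due to Banchio and Mantegazza (2022). Goll, Heitzig, and Barfuss (2025) compute eigenvalues in a two-action prisoner's dilemma and find that discounting destabilizes Boltzmann Q-learning. Satpathy (2026) proves that patience can prevent convergence for a single agent who pools distinct states. Cominetti, Melo, and Sorin (2010) prove convergence of the undiscounted rule under a contraction condition. Relative to this work, we obtain instability throughout a class of markets with many traders and fine grids, together with sharp thresholds. The step from instability to almost-sure nonconvergence uses the trap-avoidance theory of Pemantle (1990) and Brandière and Duflo (1996), as corrected by Raimond and Tarrès (2023).

## 2 The Model

### 2.1 Model Setup

**Assets and human investors.** Each period, an asset in zero supply pays $v\sim\mathcal N(0,\sigma_v^2)$. Noise traders demand $z\sim\mathcal N(0,\sigma_z^2)$. Shocks are independent of each other and over time. Aggregate human demand is $\zeta v-\xi_Mp$, with fixed $\zeta,\xi_M>0$.

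**AI investors.** There are $N$ AI investors, each of mass $\phi/N$, where $\phi>0$. An arm $y=(\beta,\mu)$ is the schedule $x=\mu-\beta p$. It earns
$$\pi=(v-p)x-\frac\gamma q|x|^q,\qquad \gamma>0,\quad 1<q\le2 .$$
DGLY's model is the case $q=2$. If the average arm is $m=(m_1,m_2)$, market depth is $\xi=\xi_M+\phi m_1$ and the price is $p=(\zeta v+z+\phi m_2)/\xi$.

**Learning.** As in DGLY, arms lie on a finite grid and shocks are truncated symmetrically. The realized average arm is projected onto a rectangle $K$ before the price is computed. Investors draw arms independently from the policies $\sigma^j_t\propto\exp(Q^j_t/\theta)$ and update
$$Q^j_{t+1}(y)=Q^j_t(y)+\alpha_t\mathbf 1\{y^j_t=y\}\big[\pi^j_t+\rho\max Q^j_t-Q^j_t(y)\big].$$
The steps $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Let $R^j(y)$ be $j$'s expected profit from arm $y$, given the other policies. The mean dynamics are
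$$\dot Q^j(y)=\sigma^j(y)\big[R^j(y)+\rho\max Q^j-Q^j(y)\big].\tag{1}$$
Fixed points of (1) correspond one-to-one to policy profiles with $\sigma^j\propto\exp(R^j/\theta)$ for all $j$.

### 2.2 Equilibrium Demand Schedules

Without truncation, $p=M+SZ$ and $\mathbb E[v\mid p]=\omega Z$, where $Z$ is standard normal and
$$\Sigma^2=\zeta^2\sigma_v^2+\sigma_z^2,\qquad S=\Sigma/\xi,\qquad M=\phi m_2/\xi,\qquad \omega=\zeta\sigma_v^2/\Sigma .$$
A price taker's expected profit is
$$\Pi(y;m)=\beta S(S-\omega)-(\mu-\beta M)M-\frac\gamma q\,\mathbb E|\mu-\beta M-\beta SZ|^q .\tag{2}$$
It is strictly concave in $y$, with maximizer $T(m)$.

There is a unique equilibrium of the form $m^*=(\beta^*,0)=T(m^*)$. Indeed, optimality makes $\beta S$ increase in $S$, while market clearing gives $\beta S=(\Sigma-\xi_MS)/\phi$. We assume throughout that AI trades: $\beta^*\ne0$, or equivalently $\xi_M\neq\Sigma/\omega$. At $m^*$, define
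$$b=1-\frac\omega S,\qquad a=\frac{\phi\beta^*}{\xi b},\qquad \lambda=a(1-b).$$
Here $b<1$ measures price overreaction and has the sign of $\beta^*$, so $a,\lambda>0$. The product $ab$ is AI's share of market depth.

The rectangle $K$ is compact, contains $m^*$ in its interior, has $\xi>0$, and satisfies
$$(T(m)-m)\cdot(m-m^*)<0\quad\text{for } m\in K\setminus\{m^*\}.\tag{3}$$
Condition (3) is automatic when $q=2$, because then $T(m)=m^*-\lambda(m-m^*)$. For $q<2$ it holds on every small rectangle, by (B1) below.

**Definition 1 (Accurate environment).** An environment is *$\theta$-accurate* if:

- the arms are the points of an equally spaced Cartesian lattice that lie in a rectangle containing the unit neighborhood of $T(K)$;
- both meshes are at most $\theta^{2/3}$;
- both shock bounds are at least $\log(1/\theta)$.

For fixed $\theta$, every refinement sequence in DGLY's sense is eventually $\theta$-accurate.

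**Definition 2 (Failure of herding).** *Herding fails* if, for every initial value profile and every admissible step sequence, the policy profile $(\sigma^1_t,\dots,\sigma^N_t)$ almost surely has no limit.

## 3 Patience and the Limits of Herding

### 3.1 The Exploration Externality

Let $\nu=1/N$. An investor who plays $y$ against opponents with average arm $w$ earns
$$u(y,w)=\Pi\big(y;\nu y+(1-\nu)w\big).$$
For large $N$, the implicit function theorem gives a solution $y_N=m^*+O(\nu)$ of $u_y(y,y)=0$, with zero intercept. This is the Nash condition for linear demand schedules, as in Kyle (1989). Evaluate all derivatives at $(y_N,y_N)$ and put
$$H=-u_{yy},\qquad d=\tfrac12H^{-1}\Big(\sum_{k,l}u_{y_iy_ky_l}(H^{-1})_{kl}\Big)_{i=1,2},\qquad \mathcal E=d\cdot\nabla_w+\frac{\operatorname{tr}(H^{-1}\nabla_w^2)}{2(N-1)} .$$
To first order, temperature $\theta$ shifts an opponent's mean arm by $\theta d$ and gives it covariance $\theta H^{-1}$. Thus $\mathcal E$ measures the effect of more exploration by all opponents. The model is invariant under reversing all intercepts, so we can write
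$$-H^{-1}u_{yw}=\operatorname{diag}(\lambda_1,\lambda_2),\quad u_w=(\ell,0),\quad \mathcal Eu=e_0,\quad H^{-1}\mathcal Eu_y=(e_1,0).$$

For complex $s$ with $\operatorname{Re}s\ge0$, define
$$\varpi(s)=\int_0^1\frac{-U\log U}{U+s}\,dU,\qquad \chi(s)=\int_0^1\frac{U(1+\log U)}{U+s}\,dU,\qquad \Phi(s)=\frac{(1+s)\chi(s)}{s+1-\rho}.$$
Note that $|\varpi|\le1$, $\operatorname{Re}\varpi\ge0$, and $\varpi(0)=1$. For $\tau\in\{1,\bar\tau\}$, where $\bar\tau=-1/(N-1)$, let
$$X_\tau(s)=\tau e_0+\frac{\tau^2\ell e_1\varpi(s)}{1+\tau\lambda_1\varpi(s)},\qquad D_\tau(s)=1+\Phi(s)X_\tau(s).$$

These objects describe a feedback loop for perturbations with growth rate proportional to $s$. A unit fall in profits acts like a temperature increase of $\Phi$. The externality $X_\tau$ converts that increase back into profits, including the induced change in best responses. The case $\tau=1$ describes a common perturbation, and $\tau=\bar\tau$ describes investors moving apart.

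**Proposition 1 (Stability criterion).** *There is $N_0$, depending only on the market, $q$, and $K$, with the following property. For every $\rho\in[0,1)$ and $\varepsilon>0$ there is $\theta_0>0$ such that, for all $\theta<\theta_0$, all $\theta$-accurate environments, and all $N\ge N_0$:*

*(a) The fixed point is unique and symmetric, and its mean arm is $y_N+O(\theta)$.*

*If, in addition, the fixed point has a unique best arm, then:*

*(b) If $D_\tau(s)\le-\varepsilon$ for some $\tau$ and some real $s>0$, herding fails.*

*(c) If $|D_\tau(s)|\ge\varepsilon$ for both $\tau$ and all $\operatorname{Re}s\ge0$, the fixed point is locally exponentially stable under (1).*

The proof is in Appendix A. The unique-best-arm condition is the counterpart of DGLY's Assumption 4 and makes (1) smooth near the fixed point. It holds, for example, when both meshes equal $\theta^{2/3}$ and $y_N$ is an arm.

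**Proposition 2 (Size of the externality).** *Uniformly in $\operatorname{Re}s\ge0$, quadratic costs give*
$$X_1=-\frac{a^2b}{N}\Big(b+\frac1{1+\lambda\varpi}\Big)+O(N^{-2}),\qquad X_{\bar\tau}=\frac{a^2b(1+b)}{N^2}+O(N^{-3}).\tag{4}$$
*For $1<q<2$, with $\kappa=a(2-q)/(q-1)$,*
$$X_1=-\frac{\kappa}{1+(\lambda+\kappa)\varpi}+O(N^{-1}).\tag{5}$$

The proofs of this proposition and the two theorems are in Appendix B.

### 3.2 Population Size

Let $A=a^2b\big(b+\frac1{1+\lambda}\big)$ and $L=\log\frac1{1-\rho}$. Define
$$N^*(\rho)=\begin{cases}\dfrac A2\,L^2,&A>0,\\[2mm] a\sqrt{|b|(1+b)/2}\;L,&A<0.\end{cases}$$
The second case is well defined because $A<0$ implies $-1<b<0$.

**Theorem 3 (Sharp population threshold).** *Let $q=2$ and $A\ne0$. There is $N_0$, depending only on the market and $K$, such that the following holds for every $\varepsilon\in(0,1)$, all $\rho<1$ sufficiently close to one, and all $\theta<\theta_0(\rho,\varepsilon)$. Take any $N\ge N_0$ and any $\theta$-accurate environment in which the fixed point has a unique best arm.*

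*(i) If $N\le(1-\varepsilon)N^*(\rho)$, herding fails.*

*(ii) If $N\ge(1+\varepsilon)N^*(\rho)$, the fixed point is locally exponentially stable under (1).*

The case $A>0$ includes every market in which AI demand slopes downward. Exploration then hurts the other AI investors, and a common perturbation grows. When $A<0$, exploration helps them, and the instability takes a different form. One investor explores more, the others earn more and explore less, and the first investor's profit falls further.

Part (i) bounds from below the population required in DGLY's Theorem 4. The failure is not an approximation error: the fixed point is unique and within $O(\theta+1/N)$ of rational-expectations demand. Part (ii) is the property from which DGLY derive stochastic lock-in.

### 3.3 Trading Costs

**Theorem 4 (Failure in all large populations).** *Let $1<q<2$. There are $\rho_0<1$ and $N_1$, depending only on the market, $q$, and $K$, such that the following holds for every $\rho\in[\rho_0,1)$ and all $\theta<\theta_0(\rho)$. Herding fails for every $N\ge N_1$ and every $\theta$-accurate environment in which the fixed point has a unique best arm. If $q=3/2$ and $ab\ge0.35$, one may take $\rho_0=0.99$.*

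When $q<2$, trading too much costs less than trading too little by the same amount. Exploration therefore makes the average schedule more aggressive, which compresses every AI investor's profit. This effect needs no individual price impact. The failure persists in DGLY's own order of limits, in which the algorithm is fixed first, then the grid, and then the population.

# Appendix

## A Proof of the Stability Criterion

### A.1 Conventions

All estimates are uniform over $N\ge N_0$, $\theta$-accurate environments, and $\operatorname{Re}s\ge0$. The symbol $o(1)$ refers to $\theta\to0$. Positive constants $c,C$ may change from line to line, and depend on $\rho$ only from Section A.5 onward.

Let $\Pi_B$ be expected profit under truncated shocks. For $m\in K$, realized profit and its $m$-gradient are bounded by $C(1+|y|)^2(1+v^2+z^2)$. Expected revenue is at most $C|y|$, and expected cost is at least $c|y|^q$. Gaussian tail bounds therefore give, for small $\theta$,
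$$\begin{gathered}\Pi_B\le C-c|y|^q,\qquad |\Pi|+|\nabla_m\Pi|\le C(1+|y|)^2,\\ |\Pi_B-\Pi|+|\nabla_m(\Pi_B-\Pi)|\le\theta^3(1+|y|)^2.\end{gathered}\tag{A1}$$
The function $\Pi$ is smooth where $\beta\ne0$, since the cost term is a Gaussian convolution.

Let $H^*$ and $\Lambda^*$ be the values of $H$ and $\operatorname{diag}(\lambda_1,\lambda_2)$ at $\nu=0$. Both are positive diagonal matrices by (B1). For vectors $\Delta^1,\dots,\Delta^N$ with mean $\bar\Delta$, averaging over $j$ and inverting $I+\Lambda^*$ gives
$$\max_j|\Delta^j|\le C\max_j|\Delta^j+\Lambda^*\bar\Delta|.\tag{A2}$$

Fix a small $c_0>0$, depending only on $H^*$ and $\Lambda^*$. Choose a closed ball $\mathcal B$ about $m^*$, of radius $\eta<1$, whose double lies in $K\cap\{\beta\ne0\}$. Take $\eta$ small and $N_0$ large, so that $|y_N-m^*|<\eta/2$ and, on $\mathcal B\times\mathcal B$,
$$|u_{yy}+H^*|+|u_{yw}+H^*\Lambda^*|\le c_0 .$$

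Let $\tilde u$ be $u$ times a fixed smooth cutoff that equals one on $\mathcal B\times\mathcal B$ and is supported in the doubled balls. Its derivatives are bounded uniformly in $N$. The payoff in the learning economy is
$$u^B(y,w)=\Pi_B\big(y;\operatorname{proj}_K(\nu y+(1-\nu)w)\big).$$

### A.2 Boltzmann policies at low temperature

Call a function $R$ on the grid *regular* if there is a smooth $\tilde R$, with derivatives through order four bounded by $C$, such that:

- $\nabla^2\tilde R\le-cI$ on $\mathcal B$, and $|R-\tilde R|\le C\theta^3$ at arms in $\mathcal B$;
- $R(y)\le\tilde R(m^*)-c(1+|y|)$ at arms with $|y-m^*|\ge\eta/2$.

Its *center* $\hat y$ is the maximizer of $\tilde R$ on $\mathcal B$. For small $\theta$, these conditions place $\hat y$ within $2\eta/3$ of $m^*$, and every best arm within $O(\theta^{2/3})$ of $\hat y$. Define $\hat H,\hat d$ from the derivatives of $\tilde R$ at $\hat y$, as $H,d$ were defined from $u$. Put
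$$\sigma\propto e^{R/\theta},\qquad r=\frac{y-\hat y}{\sqrt\theta},\qquad k_s=\frac{\sigma}{\sigma+s\max\sigma}.$$
Then $|k_s|\le1$.

**Lemma 5 (Covariance expansions).** *Let $R$ be regular. Under $\sigma$, each moment of $r$ is bounded and $\mathbb Ey=\hat y+O(\theta)$. Let $\psi$ have bounded derivatives of orders one to three, let $|g|\le C$, and let $|h|\le C\sqrt\theta(1+|r|)^8$. Then $\theta^{-1}\operatorname{Cov}(y,h)=O(1)$, and*
$$\theta^{-1}\operatorname{Cov}(\psi,k_s)=-\chi(s)\big[\hat d\cdot\nabla\psi+\tfrac12\operatorname{tr}(\hat H^{-1}\nabla^2\psi)\big](\hat y)+o(1),\tag{A3}$$
$$\theta^{-1}\operatorname{Cov}\big(y,\,k_s\,g\cdot(y-\hat y)\big)=\varpi(s)\hat H^{-1}g+o(1),\tag{A4}$$
$$\theta^{-1}\operatorname{Cov}(\psi,h)=\nabla\psi(\hat y)\cdot\theta^{-1}\operatorname{Cov}(y,h)+o(1).\tag{A5}$$

*Proof.* Let $F=\exp\{(R-\tilde R(\hat y))/\theta\}$, extended by zero to the whole lattice. Then $k_s=F/(F+s\max F)$ and $\max F\to1$. Since $|s\varpi'(s)|$ and $|s\chi'(s)|$ are bounded, it suffices to treat $k_s=F/(F+s)$.

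*Expansion of the weights.* Put $U=e^{-r'\hat Hr/2}$ and $P(r)=\frac16\nabla^3\tilde R(\hat y)[r,r,r]$. The function $\Psi(x)=x^2/(x+s)$ satisfies $|\Psi|\le x$, $|\Psi'|\le2$, and $|x\Psi''|\le2$ for $x>0$. Therefore
$$Fk_s=\Psi(F)=\Psi(U)+\sqrt\theta\,U\Psi'(U)P(r)+O(\theta e^{-c|r|}).$$
For $|r|\le\theta^{-1/7}$ this is Taylor's formula. For larger $|r|$, regularity gives $F\le Ce^{-c|r|}$, so every term is absorbed in the error.

*From sums to integrals.* The function $k=U/(U+s)$ satisfies $|k|\le1$ and $\nabla k=-k(1-k)\hat Hr$. Hence $\Psi(U)=Uk$ and $U\Psi'(U)=Uk(2-k)$, multiplied by any fixed polynomial, are bounded in Schwartz space uniformly in $s$. The meshes in the variable $r$ are at most $\theta^{1/6}$. By Poisson summation, lattice sums times the cell area equal integrals up to $O(\theta)$.

*Gaussian integrals.* Let $\mathbb E_0$ refer to $r\sim\mathcal N(0,\hat H^{-1})$. In two dimensions, $U$ is uniform on $(0,1)$ and independent of the direction of $r$. Gaussian integration by parts gives $\mathbb E_0[rP]=\hat d$. By homogeneity,
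$$\mathbb E_0[rr'\mid U]=(-\log U)\hat H^{-1},\qquad \mathbb E_0[rP\mid U]=\tfrac12(\log U)^2\hat d .$$
Also $\mathbb E_0k=\varpi+\chi$, and integration by parts gives $\int_0^1\frac12(\log U)^2\Psi'(U)\,dU=\varpi$. Odd integrands vanish, so under $\sigma$,
$$\mathbb Ek_s=\varpi+\chi+O(\theta),\qquad \mathbb E[rk_s]=\sqrt\theta\,\varpi\hat d+O(\theta),\qquad \mathbb E[rr'k_s]=\varpi\hat H^{-1}+O(\theta).$$
The case $s=0$ gives the unweighted moments. Thus
$$\operatorname{Cov}(r,k_s)=-\sqrt\theta\,\chi\hat d+O(\theta),\qquad \operatorname{Cov}(rr',k_s)=-\chi\hat H^{-1}+O(\theta).$$
The moment bounds follow from $F\le Ce^{-c|r|}$. The displayed moments give (A4), and Taylor expansion of $\psi$ at $\hat y$ gives (A3) and (A5). ∎

By (A3) applied to the coordinates of $y$, (A4) remains true if $\hat y$ is replaced by any point $\hat y+o(1)$.

### A.3 Localization of fixed points

**Lemma 6 (Localization).** *For $N_0$ large and $\theta$ small, at every fixed point each $R^j$ is regular with center $y_N+O(\theta)$. Moreover $\hat H=H+o(1)$ and $\hat d=d+o(1)$.*

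*Proof.* By (A1), $R^j\le C-c|y|^q$ everywhere and $R^j\ge-C$ on $\mathcal B$. Each policy thus has a bounded second moment. With $\bar m$ the population mean of the policies, independence of the draws gives
$$|R^j(y)-\Pi(y;\operatorname{proj}_K\bar m)|\le C(N^{-1/2}+\theta^3)(1+|y|)^3 .$$

Consider any sequence of fixed points with $\theta\to0$, $N\to\infty$, and $\bar m\to m$. Put $m'=\operatorname{proj}_Km$. All policy means converge to $T(m')$, uniformly in $j$, so $m=T(m')$. The projection inequality gives $(T(m')-m')\cdot(m'-m^*)\ge0$. By (3), $m'=m^*$.

It follows that, for $N_0$ large and $\theta$ small, every $R^j$ is uniformly close to $\Pi(\cdot;m^*)$ on bounded sets. Write $\Pi^*=\Pi(m^*;m^*)$. For some $c>0$, we then have $R^j(y)\le\Pi^*-2c(1+|y|)$ when $|y-m^*|\ge\eta/2$, and $R^j\ge\Pi^*-c$ on a fixed smaller ball. Hence
$$\mathbb E\big(|y^j-m^*|-\eta/2\big)_+\le Ce^{-c/\theta}.$$
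By convexity and Markov's inequality, the opponents' average arm $w^j$ leaves $\mathcal B$ with probability at most $Ce^{-c/\theta}$. So $R^j$ is regular, with $\tilde R^j(y)=\mathbb E\tilde u(y,w^j)$.

Let $\hat w^j$ be the average of the opponents' centers. Lemma 5 gives
$$0=\nabla\tilde R^j(\hat y^j)=u_y(\hat y^j,\hat w^j)+O(\theta).$$
For $\Delta^j=\hat y^j-y_N$, this implies $|\Delta^j+\Lambda^*\bar\Delta|\le C(c_0+\nu)\max_l|\Delta^l|+O(\theta)$, where $C$ depends only on $H^*$ and $\Lambda^*$. By (A2), $\Delta^j=O(\theta)$. The claims about $\hat H$ and $\hat d$ follow because $\mathbb E|w^j-y_N|=O(\sqrt\theta)$. ∎

The conclusions of Lemma 6 also hold for convex combinations of the payoff profiles of two fixed points. Call these combinations *localized profiles*. From now on we measure $r$ from $y_N$, which changes it by $O(\sqrt\theta)$.

The lemma also verifies the example after Proposition 1. There, arm $y_N$ falls short of $\tilde R(\hat y)$ by $O(\theta^2)$, while every other arm falls short by at least $c\theta^{4/3}$.

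### A.4 Payoff feedback and uniqueness

Let $\mathcal G$ map a value profile to the payoff profile generated by its Boltzmann policies. Differentiation gives
$$(D\mathcal G\,h)^j=\frac1{N-1}\sum_{l\ne j}\mathcal C^{jl}h^l,\qquad (\mathcal C^{jl}h)(y)=\theta^{-1}\operatorname{Cov}_{\sigma^l}\big(W(y,\cdot),h\big).$$
Here $W(y,y')=(N-1)\,\mathbb E\,u^B\big(y,\frac{y'+Y}{N-1}\big)$, and $Y$ is the sum of the remaining $N-2$ arms.

Fix an arm $y^\circ=y_N+O(\theta^{2/3})$ and define the norm
$$\|f\|=|f(y^\circ)|+\max_y\frac{|f(y)-f(y^\circ)|}{\sqrt\theta\,(1+|r|)^8}.$$

**Lemma 7 (Feedback is nearly affine).** *At a localized profile, let $h=h_0k_s+h_1$, with $|h_0|\le C$ and $|h_1|\le C\sqrt\theta(1+|r|)^8$. Put $n=\theta^{-1}\operatorname{Cov}_{\sigma^l}(y,h_1)$. Up to an error of norm $o(1)$,*
$$(\mathcal C^{jl}h)(y)=\big(u_w\cdot n-h_0\chi\,\mathcal Eu\big)+\big(u_{yw}n-h_0\chi\,\mathcal Eu_y\big)\cdot(y-y^\circ).$$

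*Proof.* By (A1), $u^B-\tilde u$ is Lipschitz in $w$. With $r_w=(w-y_N)/\sqrt\theta$, its local Lipschitz constant is at most
$$C(1+|y|)^2\big(\theta^3+\mathbf 1\{(y,w)\notin\operatorname{int}(\mathcal B\times\mathcal B)\}\big)\le C\theta^3(1+|r|)^8(1+|r_w|)^6 .$$
Subtracting $W(y,y_N)$ from $W(y,\cdot)$ does not change the covariance. The moment bounds then show that $u^B-\tilde u$ contributes $O(\theta^{5/2})(1+|r|)^8$ to $\mathcal C^{jl}h$. This has norm $O(\theta^2)$.

Let $\tilde W$ be defined like $W$, using $\tilde u$. Its first two $y'$-derivatives are $\mathbb E\tilde u_w$ and $\mathbb E\tilde u_{ww}/(N-1)$. Apply (A3) and (A5) to $\psi=\nabla_y^i\tilde W(y,\cdot)$ for $i=0,1,2$. The cases $i=0,1$ give the stated value and gradient at $y^\circ$, up to $o(1)$. The case $i=2$ bounds the second $y$-derivative everywhere. The Taylor remainder is thus $O(\theta)(1+|r|)^2$, which has norm $O(\sqrt\theta)$. ∎

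*Proof of Proposition 1(a).* Brouwer's theorem gives existence. Let $R$ and $R+h$ be the payoff profiles of two fixed points. Then
$$h=\Big(\int_0^1D\mathcal G(R+th)\,dt\Big)h .$$
Put $\bar h^j=h^j-h^j(y^\circ)$, and suppose that $\bar h\ne0$. The integral operator annihilates constants. Holding it fixed, rescale $h$ so that $\max_j\|\bar h^j\|=1$.

Let $n^l$ be the average over $t$ of $\theta^{-1}\operatorname{Cov}_{\sigma^l}(y,\bar h^l)$. Lemma 7 with $h_0=0$ gives, in norm,
$$\bar h^j=g^j\cdot(y-y^\circ)+o(1),\qquad g^j=\frac{u_{yw}}{N-1}\sum_{l\ne j}n^l .$$
By (A4) at $s=0$, $n^j=H^{-1}g^j+o(1)$. Hence $|n^j+\Lambda^*\bar n|\le C\nu\max_l|n^l|+o(1)$, and (A2) gives $n^j=o(1)$. Then $\|\bar h^j\|=o(1)$ uniformly in $j$, a contradiction.

So the two policy profiles coincide. Uniqueness implies symmetry, and Lemmas 5 and 6 locate the mean. ∎

### A.5 The spectrum

Let $y^\circ$ be the unique best arm, and write $\mathcal C$ for the common operator $\mathcal C^{jl}$. The Jacobian of (1) at the fixed point is
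$$(Jh)^j=\sigma\,\big[(D\mathcal G\,h)^j+\rho h^j(y^\circ)-h^j\big].$$
The matrix that averages over opponents is symmetric, with eigenvalues $1$ and $\bar\tau$. So the spectrum of $J$ is the union of the spectra of the two maps $h\mapsto\sigma[\tau\mathcal Ch+\rho h(y^\circ)-h]$.

Consider a candidate eigenvalue $s\,\sigma(y^\circ)$ with $\operatorname{Re}s\ge0$, and put $f=\tau\mathcal Ch$. The eigenvalue equation is $h=k_s[f+\rho h(y^\circ)]$. Since $k_s(y^\circ)=1/(1+s)$, it is equivalent to
$$h=\mathcal H_sf:=k_s\Big[\frac{1+s}{s+1-\rho}f(y^\circ)+f-f(y^\circ)\Big].$$
Thus $s\,\sigma(y^\circ)$ is an eigenvalue exactly when $I-\tau\mathcal C\mathcal H_s$ is singular for one of the two values of $\tau$.

Define $\mathcal I(f_0,n)=f_0+(Hn)\cdot(y-y^\circ)$ on $\mathbb C^3$. For fixed $\rho$, the factor $(1+s)/(s+1-\rho)$ is bounded. Lemma 7 therefore gives
$$\tau\mathcal C\mathcal H_s=\mathcal I\mathcal M_s+\mathcal R_s,$$
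where $\mathcal I$ and $\mathcal M_s$ are bounded and $\mathcal R_s$ has operator norm $o(1)$. By (A4),
$$\mathcal M_s\mathcal I=\tau\begin{pmatrix}-\Phi e_0&\ell\varpi&0\\-\Phi e_1&-\lambda_1\varpi&0\\0&0&-\lambda_2\varpi\end{pmatrix}+o(1).$$
The operator $I-\tau\mathcal C\mathcal H_s$ is singular exactly when the following determinant vanishes:
$$\det\big[I_3-\mathcal M_s(I-\mathcal R_s)^{-1}\mathcal I\big]=(1+\tau\lambda_1\varpi)(1+\tau\lambda_2\varpi)D_\tau(s)+o(1).\tag{A6}$$

For $N\ge N_0$, each factor $1+\tau\lambda_i\varpi$ has real part at least $1/2$. Under the hypothesis of (c), (A6) has no zero with $\operatorname{Re}s\ge0$. This proves Proposition 1(c).

For real $s>0$, the determinant is real and continuous. Under the hypothesis of (b), it is negative at some $s$. It is positive for large $s$, because $\Phi(s)\to0$. Hence $J$ has a positive real eigenvalue.

### A.6 Almost-sure nonconvergence

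Write the recursion as $Q_{t+1}=Q_t+\alpha_t(\mathbf F(Q_t)+\epsilon_{t+1})$, where $\mathbf F$ is the locally Lipschitz field (1). Rewards are bounded, so $Q_t$ and the martingale differences $\epsilon_t$ are bounded. We use two known results for such recursions.

1. The limit set of $Q_t$ is almost surely a compact invariant set of (1) (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7).
2. Let $\mathbf F$ be $C^2$ near a zero $Q^*$ whose Jacobian has an eigenvalue with positive real part. Let $\epsilon^+_t$ be the spectral projection of $\epsilon_t$ onto the unstable subspace. If $\liminf\mathbb E[|\epsilon^+_{t+1}|^2\mid\mathcal F_t]>0$ on $\{Q_t\to Q^*\}$, then that event has probability zero (Raimond and Tarrès, 2023, Theorem 2.2.4, specialized to bounded noise).

*Proof of Proposition 1(b).* Let $\upsilon$ be a real left eigenvector of $J$ for its positive eigenvalue. At $Q^*$,
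$$\upsilon\cdot\epsilon=\sum_j\upsilon^j(y^j)\big(\pi^j-R(y^j)\big).$$
Suppose this has zero variance. Every arm profile has positive probability, and given the profile, $(v,p)$ has a positive density on a parallelogram. The coefficient of $v$ at fixed $p$ must therefore vanish. This gives $\sum_j\upsilon^j(y^j)\,y^j=0$ for every profile.

Consequently $\upsilon^j(y)\,y$ does not depend on $y$. The grid contains linearly independent arms, so this constant is zero, and $\upsilon$ is supported on the arm $y=0$. That arm always earns zero and is not $y^\circ$. Hence $(\upsilon J)^j(0)=-\sigma(0)\upsilon^j(0)$, which contradicts a positive eigenvalue.

The conditional variance of $\upsilon\cdot\epsilon=\upsilon\cdot\epsilon^+$ is continuous in $Q$, so it stays bounded away from zero near $Q^*$. By the second result, $\Pr(Q_t\to Q^*)=0$.

Finally, suppose the policies converge. Then each $\sigma^j$ and $R^j$ is constant on the limit set. On that set, (1) contracts the sup-norm distance from $Q^j$ to $R^j+\frac{\rho}{1-\rho}\max R^j$ at rate at least $(1-\rho)\min\sigma^j>0$. A compact invariant set with this property is a single fixed point, so $Q_t\to Q^*$. This has probability zero. ∎

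## B Proofs of the Thresholds

### B.1 The externality

*Proof of Proposition 2.* All coefficients are smooth in $\nu$ near zero.

*Values at $\nu=0$.* The first-order condition in (2) is $\gamma\,\mathbb E|\beta^*SZ|^q=\beta^*bS^2$. At $m^*$,
$$\partial_{m_1}S=-(ab/\beta^*)S,\qquad \partial_{m_2}M=ab/\beta^* .$$
Differentiating (2) and using $\mathbb E|Z|^q=(q-1)\mathbb E|Z|^{q-2}$ gives
$$H^*=\frac b{\beta^*}\operatorname{diag}\big((q-1)S^2,\,1\big),\qquad \Lambda^*=-DT(m^*)=\operatorname{diag}(\lambda+\kappa,\,\lambda),\qquad \ell=-abS^2,\tag{B1}$$
where $\kappa=0$ if $q=2$.

At $M=0$, the matrix $-\Pi_{yy}$ is homogeneous of degree $q-2$ in $y$. Since $d=-\frac12H^{-1}\nabla_y\log\det(-\Pi_{yy})$, Euler's identity gives $d_1=(2-q)/(\beta^*H^*_{11})$. Hence
$$e_0=\ell d_1=-\kappa,\qquad \ell e_1=-\lambda_1\ell d_1=(\lambda+\kappa)\kappa .$$
Substitution into $X_1$ proves (5).

*First order in $\nu$ for $q=2$.* Now $\beta^*=b/\gamma$, and
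$$\Pi_{\beta\beta}=-\gamma(S^2+M^2),\qquad \Pi_{\beta\mu}=\gamma M,\qquad \Pi_{\mu\mu}=-\gamma .$$
Up to $O(\nu^2)$, own price impact gives
$$u_{\beta\beta\beta}=6\nu\gamma^2aS^2,\qquad u_{\beta\mu\mu}=2\nu\gamma^2a,\qquad d_1=4\nu a/S^2 .$$

The variance part of $\mathcal E$ is $\nu\mathcal V+O(\nu^2)$, where $\mathcal V=\frac1{2\gamma}(S^{-2}\partial^2_{m_1}+\partial^2_{m_2})$. At $m^*$,
$$\mathcal VS=\gamma a^2/S,\qquad \mathcal V(S^2+M^2)=4\gamma a^2 .$$
For $\mu=0$, profit is $\Pi=(\beta-\gamma\beta^2/2)(S^2+M^2)-\beta\omega S$. Hence $\mathcal V\Pi=a^2b(3-b)$ and $\mathcal V\Pi_\beta=3\gamma a\lambda$. Up to $O(\nu^2)$,
$$e_0=\ell d_1+\nu\mathcal V\Pi=-\nu a^2b(1+b),\qquad \ell e_1=\ell\Big(-\lambda d_1+\frac{\nu\mathcal V\Pi_\beta}{\gamma S^2}\Big)=\nu a^2b\lambda .$$
Substitution into $X_\tau$ proves (4). ∎

### B.2 Amplification by patience

Since $\int_0^1(1+\log U)\,dU=0$,
$$\Phi(s)=\frac s{s+1-\rho}\,G(s),\qquad G(s)=(1+s)\int_0^1\frac{-1-\log U}{U+s}\,dU .$$
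Split the integral at $U=|s|$, and replace $1/(U+s)$ by $1/U$ on the upper part. Using $|U+s|\ge\max(U,|s|)$, we obtain, uniformly for $\operatorname{Re}s\ge0$ and $0<|s|\le\frac12$,
$$G(s)=\tfrac12\log^2|s|+O\big(\big|\log|s|\big|\big).\tag{B2}$$

The prefactor $s/(s+1-\rho)$ has nonnegative real part and modulus at most $\min\{1,|s|/(1-\rho)\}$. Also $|\Phi(s)|\le1+1/|s|$, because $|\chi|\le1$. With $s_\rho=(1-\rho)L$, it follows that, as $\rho\to1$,
$$\sup_{\operatorname{Re}s\ge0}|\Phi(s)|\sim\tfrac12L^2,\qquad \Phi(s_\rho)\sim\tfrac12L^2 .\tag{B3}$$

### B.3 Proofs of the theorems

*Proof of Theorem 3.* Put $(\tau,i)=(1,1)$ if $A>0$, and $(\tau,i)=(\bar\tau,2)$ if $A<0$. In this proof, $o(1)$ refers to $\rho\to1$.

*Part (i).* Since $\varpi(s_\rho)\to1$, (4) and (B3) give
$$D_\tau(s_\rho)=1-(N^*/N)^i\big(1+O(1/N)+o(1)\big).$$
Enlarge $N_0$ so that the $O(1/N)$ term has modulus at most $1/2$. For $N_0\le N\le\sqrt L$, the expression tends to $-\infty$ uniformly. For $\sqrt L\le N\le(1-\varepsilon)N^*$, it is at most $-\varepsilon/2$ once $\rho$ is close to one. Proposition 1(b) applies.

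*Part (ii).* Here $N\to\infty$ as $\rho\to1$. Fix a small $s_1>0$, depending on $\varepsilon$. For $|s|\ge s_1$, $\Phi$ is bounded, so $D_1$ and $D_{\bar\tau}$ tend to one uniformly.

For $|s|\le s_1$, $\varpi$ is close to one. Equations (4) and (B3) then give $|\Phi X_\tau|\le(1+\varepsilon/2)/(1+\varepsilon)$, so $|D_\tau|\ge\varepsilon/4$. It remains to treat the other mode on $|s|\le s_1$.

- If $A>0$, then $|\Phi X_{\bar\tau}|=O(L^2/N^2)\to0$.
- If $A<0$, then $NX_1$ is close to $|A|$. By (B2), $|\arg(GX_1)|\le\pi/6$ for $s\ne0$. Hence $|\arg(\Phi X_1)|\le2\pi/3$ and $|D_1|\ge\sqrt3/2$. At $s=0$, $D_1=1$.

Proposition 1(c) applies. ∎

*Proof of Theorem 4.* By (B2), choose $s_0\in(0,1)$ with $\kappa G(s_0)\ge4(1+\lambda+\kappa)$, and put $\rho_0=1-s_0$. For $\rho\ge\rho_0$, we have $G(s_0)/2\le\Phi(s_0)\le G(s_0)$. Equation (5) gives $D_1(s_0)\le-1+O(1/N)$, uniformly in $\rho\ge\rho_0$. Proposition 1(b) applies for all large $N$.

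For $q=3/2$, we have $\kappa=a$ and $\lambda+\kappa=a(2-b)$. Take $s_0=0.01$. The inversion formula for the dilogarithm gives
$$I_0:=\int_0^1\frac{-\log U}{U+0.01}\,dU=\frac{\pi^2}6+\frac{\log^2100}2+\operatorname{Li}_2(-0.01)=12.238\ldots$$
Thus $\varpi(s_0)=1-0.01I_0<0.878$. For $\rho\ge0.99$, also $\Phi(s_0)\ge0.505\,(I_0-\log101)>3.849$.

The assumption $ab\ge0.35$ implies $0<b<1$. At $\nu=0$,
$$\big(1+(\lambda+\kappa)\varpi\big)D_1(s_0)=1-a(\Phi-2\varpi)-ab\,\varpi\le1-ab\,(\Phi-\varpi)\le1-2.97\,ab<0 .$$
Hence $D_1(s_0)$ is negative and bounded away from zero for all large $N$, uniformly in $\rho\ge0.99$. Proposition 1(b) completes the proof. ∎
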